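# The Battery–Delay Exponent Region of a Tame Energy Harvesting Network Has at Most Two Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how battery size and delay can be exchanged in a multihop energy harvesting network that must come within $\epsilon$ of the optimal utility. The network is fixed, has finitely many i.i.d. states, and satisfies a slackness condition. Delay is measured by the mean data backlog.

Suppose that the model is *tame*, a class that includes finite power sets, Shannon rates and utilities such as $\log(1+r)$. Then there are three exponents such that every stable policy, even one that knows the future, needs stored energy $B$ and delay $D$ with
$$1+B=\Omega(\epsilon^{-\alpha_E}),\qquad 1+D=\Omega(\epsilon^{-\alpha_Q}),\qquad 1+B+D=\Omega(\epsilon^{-\alpha}).$$
An online algorithm with no prior statistics attains both corners of this region, up to constant factors and an additive $O(\log(1/\epsilon))$. Every triple with $0\le\alpha_E,\alpha_Q\le\alpha\le1$ occurs. More generally, we characterize the sizes of all $n$ buffers separately. Without tameness, that region has at most $n!$ corners, up to a factor $O(\log(1/\epsilon))$. As an application, the network on which Huang simulated the $\mathtt{LEM}$ algorithm needs a battery of size $\Omega(1/\epsilon)$.

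## I. Introduction

A network powered by harvested energy can absorb randomness in two places. It can keep energy in batteries until there is a good use for it, and it can keep data in queues until there is a good time to send it. The first costs hardware and the second costs delay. In this paper, we ask how much of each is needed for a utility gap of $\epsilon$, and how far one can replace the other.

Many algorithms give achievable points. Huang and Neely [2] use $O(1/\epsilon)$ batteries and queues, and reduce both to $O(\log^2(1/\epsilon))$ when the dual function is *polyhedral*, that is, has a sharp minimum. Under that hypothesis, Huang's $\mathtt{LEM}$ [1] uses dual learning [3] to combine $O(\log^2(1/\epsilon))$ delay with $O(\epsilon^{-2/3}\log^2(1/\epsilon))$ batteries and convergence time. Work [4] uses an $O(1/\epsilon)$ battery with outdated state information. Work [5] treats finite data buffers with packet drops. Works [6] and [7] study one node with a finite battery and a finite data buffer.

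However, these results do not say which combinations are possible in a given network. $\mathtt{LEM}$ raises the question directly, because it pairs polylogarithmic delay with polynomial batteries. One might expect this pair to lie on a curve, along which a smaller battery exponent costs a gradually larger delay exponent.

We show that no tame network has such a curve. Some randomness must be absorbed by batteries, and some by queues. The rest can be absorbed by either, and splitting it does not improve the exponents. We assume neither a polyhedral dual nor a unique multiplier. Our constants depend on the network, and we do not resolve tradeoffs within constant factors or within the additive logarithm.

The closest earlier work is that of Srivastava and Koksal [6]. For one node whose battery is much larger than its data buffer of size $K$, they achieve a gap of order $(\log K)^2/K^2$. They also trade battery outage against data loss. For delay alone, lower bounds of orders $\epsilon^{-1/2}$ and $\log(1/\epsilon)$ go back to [8]–[10]. Qu and Varma [11] obtain the exact orders $\log(1/\epsilon)$, $\epsilon^{-1/2}$ and $\epsilon^{-1}$ for one controlled queue, and [12] finds a continuum of regret exponents for one store. We know of no earlier characterization of the joint region for a multihop network.

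Our main contributions, all for finitely many i.i.d. states and under slackness, are as follows.

- For tame networks, we assign an exponent $\alpha_I$ to each set $I$ of buffers. Some buffer in each $I$ must have size of order $\epsilon^{-\alpha_I}$. These conditions are also sufficient, up to constants and an additive logarithm, for an algorithm that learns the statistics. The two-corner law follows.
- Without tameness, we show that the region of individual buffer sizes has at most $n!$ corners, up to a logarithmic factor.
- We construct networks with every admissible triple of exponents, and networks with $4m+2$ buffers and $m!$ corners. We also show that the simulated network of [1] has battery exponent $1$, so the guarantee of $\mathtt{LEM}$ cannot be extended to it by any algorithm.

Section II gives the model and Section III the algorithm. Section IV states the results, Section V gives the examples, and Section VI concludes. The longer proofs are in the appendices.

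## II. The System Model

We use the model of [1], [2]. Time is slotted and the network is a finite directed graph.

### A. The Traffic and Utility Model

There are $F$ flows, each with a source and a destination. In slot $t$, flow $f$ admits $r_f(t)\in[0,R_{\max}]$ units of data. The utility of a rate vector is $U(r)=\sum_fU_f(r_f)$. Each $U_f$ is concave, nondecreasing and Lipschitz, with $U_f(0)=0$.

### B. The Transmission and Energy Harvesting Model

The state $z(t)$ describes the channels and the harvestable energy. It is i.i.d. on $M$ values, with probabilities $\pi_z>0$.

In state $z$, the power vector $P$ is chosen from a compact set $\mathcal P_z$ that contains $0$. A link can carry any amounts of data whose total is at most its rate, a continuous nonnegative function of $P$ for each $z$. A node may harvest any amount up to what the state offers it.

### C. Queueing Dynamics

Each transmitting node has a battery. It also has a data queue for each flow destination, other than itself, that it can reach. We call batteries and queues *buffers* and number them $1,\dots,n$. Their contents satisfy
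$$X(t+1)=X(t)+x(t),\qquad X(0)=0, \tag{1}$$
where $x_i(t)$ is the inflow minus the outflow of buffer $i$. The *availability constraint* says that the outflow is at most $X_i(t)$. Let $x_{\max}$ bound every one-slot outflow.

### D. Utility Maximization

Define
$$\bar r(T)=\frac1T\sum_{t<T}\mathbb E\,r(t),\qquad \bar X_i=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E X_i(t).$$
A policy is *stable* if all $\bar X_i$ are finite. Its *gap* is $\limsup_T[U^*-U(\bar r(T))]$, where $U^*$ is the optimal utility, given by (2) below.

Let $B$ be the sum of $\bar X_i$ over the batteries, and $D$ the sum over the queues. When $U^*>0$, the throughput of a near-optimal policy lies between positive constants. By Little's law, $D$ then has the order of the mean delay.

### E. Discussion of the Model

Our lower bounds allow *clairvoyant* policies, whose actions may depend on the whole state sequence. This also covers the delay notion of [1], which exempts a small fraction of the packets. Suppose a policy drops or exempts packets at rate $O(\epsilon)$. A clairvoyant policy can copy it while never admitting those packets. This loses $O(\epsilon)$ utility and leaves only the other packets in the queues.

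Below, $|v|$ is the $\ell_1$ norm. The letters $c,C$ denote positive constants that depend only on the network and $\pi$, and may change from line to line.

## III. Algorithm Design via Learning

### A. Design Approach

We use auxiliary variables as in [15]. In each slot the controller also picks $\tilde r\in[0,R_{\max}]^F$ and is credited $u=U(\tilde r)$. We append the *virtual* increments $r-\tilde r$ to $x$, so that $x\in\mathbb R^d$ with $d=n+F$. We identify $\mathbb R^n$ with the vectors whose virtual coordinates vanish.

Let $\mathcal A_z$ be the compact set of actions $(u,x)$ in state $z$, ignoring availability. It contains the idle action $(0,0)$. A *rule* draws the action from a distribution that depends only on the current state. For a state distribution $p$, let
$$U^*(p)=\max\{\mathbb E_pu:\ \mathbb E_px=0\},\qquad U^*=U^*(\pi), \tag{2}$$
where the maximum is over rules. Expectations without a subscript use $\pi$. The dual function is
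$$g(\gamma)=\sum_z\pi_zg_z(\gamma),\qquad g_z(\gamma)=\max_{(u,x)\in\mathcal A_z}(u+\gamma\cdot x),\qquad\gamma\in\mathbb R^d.$$
The pairs $(\mathbb Eu,\mathbb Ex)$ form a compact convex set. Hence the minimax theorem gives, with $\max\emptyset=-\infty$,
$$\max\{\mathbb Eu:\ \mathbb Ex=\delta\}=\inf_\gamma\,[g(\gamma)-\gamma\cdot\delta]. \tag{3}$$

$\mathtt{LEM}$ learns a dual minimizer and adds it to the buffer contents. To make a large buffer do the work of a small one, we need prices that couple the buffers. We therefore learn a whole potential function.

### B. Potential-learning Energy Management

Fix capacities $\hat b_1,\dots,\hat b_n$. A *plan* is a nonempty compact set $\Omega\subset\mathbb R^d$ with a continuous function $\Phi:\Omega\to\mathbb R$, such that $x_{\max}\le Y_i\le\hat b_i$ for all $Y\in\Omega$ and $i\le n$. Its *guarantee* under $p$ is
$$\Gamma_p=\inf_{Y\in\Omega}\sum_zp_z\max_{(u,x)\in\mathcal A_z:\;Y+x\in\Omega}\big[u+\Phi(Y+x)-\Phi(Y)\big]. \tag{4}$$

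**Potential-learning Energy Management ($\mathtt{PEM}$).** The inputs are $\epsilon$ and the capacities.

- **Learning:** Stay idle and observe the states. After $t$ slots, let $\Pi_t$ be the set of distributions within $\sqrt{\log(4Mt^2/\epsilon^2)/(2t)}$ of the empirical distribution in every coordinate. Stop at the first time $T_L$ at which some plan has $\Gamma_p\ge U^*(p)-\epsilon/2$ for all $p\in\Pi_{T_L}$. Adopt such a plan.
- **Charging:** Pick $Y\in\Omega$. Harvest without transmitting until each battery $i$ holds $Y_i$. Give each data queue $i$ an amount $Y_i$ of place-holder data, as in [14].
- **Control:** In state $z$, take an action that attains the maximum in (4), and replace $Y$ by $Y+x$. ◇

### C. Remarks on PEM

Since $Y$ stays in $\Omega$, availability always holds, no capacity is exceeded, and no packet is dropped. $\mathtt{PEM}$ knows the sets $\mathcal A_z$ but not $\pi$. It is centralized. Its purpose is to show what is achievable, and we make no claim about the computational cost of finding a plan.

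### D. The Controller

Call $p$ *$\zeta$-close* if $|p_z-\pi_z|\le\zeta\pi_z$ for all $z$. The following lemma reduces achievability to the existence of a plan.

**Lemma 1.** Suppose every battery has positive mean harvest. Let $c\epsilon\le\zeta\le1$, and suppose one plan has $\Gamma_p\ge U^*(p)-\epsilon/2$ for all $\zeta$-close $p$. Then, for small $\epsilon$, $\mathtt{PEM}$ has gap at most $\epsilon$. With probability at least $1-\epsilon^2$, we have $T_L=O(\zeta^{-2}\log(1/\epsilon))$. ◇

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon^2$ we have $\pi\in\Pi_t$ for all $t$. On this event every member of $\Pi_t$ is $\zeta$-close by the stated time. So learning stops by then, and the adopted plan has $\Gamma_\pi\ge U^*-\epsilon/2$.

Condition on a learning phase that returns such a plan. Charging takes finite expected time. Afterwards, (4) telescopes, so the time average of $\mathbb Eu$ is at least $\Gamma_\pi-o(1)$. The virtual coordinates of $Y$ are bounded, so the averages of $r$ and $\tilde r$ differ by $o(1)$. By Jensen's inequality, the conditional utility is at least $\Gamma_\pi-o(1)$.

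Remove the conditioning using concavity, $U\ge0$ and Fatou's lemma. The gap is at most $\epsilon/2+\epsilon^2U^*\le\epsilon$. ∎

## IV. Performance Analysis

### A. Assumptions

**Assumption 1 (slackness).** The vectors $(\mathbb Ex_1,\dots,\mathbb Ex_n)$ generated by rules contain a neighborhood of $0$ in $\mathbb R^n$. ◇

This is implied by the slackness assumption of [1], where every queue may admit traffic. It forces positive mean harvests.

It also extends to $\mathbb R^d$. Mix a rule that only admits data with a rule of opposite buffer drift and with idling. This gives zero buffer drift and $0<\mathbb Er_f<R_{\max}$ for all $f$. Varying $\tilde r$ then moves the virtual drifts in all directions. Consequently $g$ has compact sublevel sets. We fix a minimizer $\gamma^*$; by (3), $g(\gamma^*)=U^*$.

**Definition 1.** A network is *tame* if its power sets, rate functions and utilities are definable in the structure $\mathbb R^{\mathbb R}_{\rm an}$. That is, they can be described by first-order formulas using polynomial inequalities, analytic functions restricted to compact boxes, and real powers. ◇

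We use two facts about this class.

- **(T1)** Anything defined from tame objects by a first-order formula is tame. This is immediate from the definition.
- **(T2)** A tame function $f:(0,1]\to\mathbb R$ either vanishes near $0$ or satisfies $f(s)\sim As^a$ as $s\to0$, for some $A\ne0$ and real $a$ [16], [17].

### B. Performance Results

Each direction $v\in\mathbb R^d$ has a noise level and a steering speed.

For the noise, fix an optimal rule in (2). By concavity we may take $r=\tilde r=r^*$ in every state. Let $(u_z^*,x_z^*)$ be its mean action in state $z$, and set
$$\sigma(v)^2=\sum_z\pi_z(v\cdot x^*_z)^2.$$

For the speed, let $S_s=\{\gamma:g(\gamma)\le U^*+s\}$ for $0<s\le1$, and set
$$N_s(v)=\frac{s}{\max\{t:\ tv\in S_s-S_s\}},\qquad N_s(0)=0. \tag{5}$$
This is a norm, because $S_s$ is compact and convex with nonempty interior. Roughly, it is the speed at which $v\cdot X$ can be pushed either way at a cost of $s$ per slot. Since $g$ is Lipschitz and convex and $S_1$ is bounded,
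$$cs|v|\le N_s(v)\le C|v|,\qquad N_s\le N_{s'}\le\frac{s'}{s}N_s\quad(s\le s'). \tag{6}$$

Our first theorem says that speed times storage must cover the variance, in every direction.

**Theorem 1.** Under Assumption 1, every stable policy with gap at most $\epsilon\le1$, clairvoyant or not, satisfies
$$\sigma(v)^2\le C\,N_\epsilon(v)\sum_{i=1}^n|v_i|(1+\bar X_i)\qquad\text{for all }v\in\mathbb R^n.\quad◇ \tag{7}$$

*Proof.* See Appendix A. ∎

In a tame network, (T1), (T2) and (6) give each $v\ne0$ an exponent $a(v)\in[0,1]$ with $N_s(v)=\Theta(s^{a(v)})$. By the triangle inequality, the sets $\{v:a(v)\ge t\}\cup\{0\}$ are nested subspaces. Hence $a$ takes at most $d$ values.

**Definition 2.** For a nonempty set $I$ of coordinates, let
$$\alpha_I=\max\{a(v):\ \operatorname{supp}v\subseteq I,\ \sigma(v)>0\},$$
with $\alpha_I=0$ if there is no such $v$. Write $\alpha_E$, $\alpha_Q$, $\alpha$ and $\bar\alpha$ when $I$ consists of all batteries, all queues, all $n$ buffers and all $d$ coordinates, respectively. ◇

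These numbers do not depend on the chosen optimal rule (Appendix A). We can now state the main theorem.

**Theorem 2.** Consider a tame network satisfying Assumption 1, and a sufficiently small $\epsilon$.

(a) Every stable policy with gap at most $\epsilon$, clairvoyant or not, satisfies $\max_{i\in I}(1+\bar X_i)\ge c\,\epsilon^{-\alpha_I}$ for every nonempty $I\subseteq\{1,\dots,n\}$.

(b) Let $b\in\mathbb R^n$ satisfy $\max_{i\in I}b_i\ge\epsilon^{-\alpha_I}$ for every such $I$. Then $\mathtt{PEM}$ with capacities $C(b_i+\log(1/\epsilon))$ has gap at most $\epsilon$. With probability at least $1-\epsilon^2$, we have $T_L=O(\epsilon^{-2\bar\alpha}\log(1/\epsilon))$. ◇

*Proof.* See Appendix B. ∎

Thus, in a tame network, no improvement in learning or prediction can beat these buffer sizes by more than a constant factor and an additive logarithm.

**Corollary 1 (two corners).** Under the conditions of Theorem 2, every stable policy with gap at most $\epsilon$ has
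$$1+B\ge c\epsilon^{-\alpha_E},\qquad 1+D\ge c\epsilon^{-\alpha_Q},\qquad 1+B+D\ge c\epsilon^{-\alpha}.$$
Up to constant factors and an additive $O(\log(1/\epsilon))$, $\mathtt{PEM}$ attains gap $\epsilon$ at both
$$(B,D)=(\epsilon^{-\alpha_E},\epsilon^{-\alpha})\qquad\text{and}\qquad(B,D)=(\epsilon^{-\alpha},\epsilon^{-\alpha_Q}).\quad◇$$

*Proof.* The lower bounds are three cases of part (a). For the first corner, give every battery $b_i=\epsilon^{-\alpha_E}$ and every queue $b_i=\epsilon^{-\alpha}$. A set of batteries has $\alpha_I\le\alpha_E$. Any other set contains a queue and has $\alpha_I\le\alpha$. So part (b) applies. The second corner is symmetric. ∎

Under the polyhedral hypothesis of [1], all the exponents vanish. Indeed, up to signs and scaling, the dual function of [1] is obtained from $g$ by imposing $\tilde r=r$, so it is at most $g$. If it has a sharp minimum, the first $n$ coordinates vary by $O(s)$ on $S_s$. Every $v$ with $a(v)>0$ is then purely virtual, and has $\sigma(v)=0$. Theorem 2 gives $O(\log(1/\epsilon))$ batteries, queues and learning time.

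That hypothesis is restrictive: it fails whenever all the utilities are strictly concave. Along the ray through a nonzero optimal multiplier, the link and harvest terms of the dual function are linear. The admission terms are differentiable, since their maximizers are unique. So the minimum is not sharp.

Our last general result drops tameness, at the price of a logarithmic factor.

**Theorem 3.** Suppose only Assumption 1. For each sufficiently small $\epsilon$ there are vectors $b^\omega\in[1,\infty)^n$, one for each ordering $\omega$ of the buffers, with the following properties.

(a) Every stable policy with gap at most $\epsilon$, clairvoyant or not, has some $\omega$ such that $1+\bar X_i\ge c\,b^\omega_i$ for all $i$.

(b) For every $\omega$, $\mathtt{PEM}$ with capacities $Cb^\omega_i\log(1/\epsilon)$ has gap at most $\epsilon$. ◇

*Proof.* See Appendix C. ∎

## V. Examples

### A. The Simulated Network of [1]

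In Section V of [1], nodes 1, 2 and 3 send data to node 4 over links that do not interfere. We need only the following facts about node 3.

- Its only outgoing link goes to node 4.
- It spends 0 or 1 unit of power. One unit gives rate $\mu=2$ with probability $0.7$, and $\mu=1$ otherwise.
- It can harvest 0 or 2 units, with equal probability.
- Its own flow has utility $\log(1+r)$, and $R_{\max}=2$.

Assumption 1 holds, since every buffer can be filled or drained while the others stay balanced.

**Proposition 1.** In this network, every stable policy with a sufficiently small gap $\epsilon$ stores $\Omega(1/\epsilon)$ energy on average at node 3. ◇

*Proof.* Restricting admissions to integers, as in that simulation, only removes policies. Let $-\upsilon$ and $\nu$ be the coordinates of $\gamma^*$ for the queue and the battery of node 3. By complementary slackness, $r_3^*$ maximizes $\log(1+r)-\upsilon r$ on $[0,2]$. Since $r_3^*\le\mathbb E\mu=1.7$, we have $\upsilon>0$.

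The terms of $g$ that contain $\nu$ are $\nu^++\mathbb E(\mu\upsilon-\nu)^+$. Their sum is at least $1.7\upsilon$, with equality for all $\nu\in[0,\upsilon]$. So this whole segment minimizes $g$. For the unit vector $e$ of this battery, we get $N_\epsilon(e)\le\epsilon/\upsilon$.

Complementary slackness at $\nu=\upsilon/2$ forces the optimal rule to harvest everything and always transmit at node 3. Hence $\sigma(e)=1$. Now apply Theorem 1. ∎

The $O(1/\epsilon)$ battery of [2] is therefore already order-optimal on this network.

### B. All Exponents Occur

**Theorem 4.** There are tame networks with linear utilities, satisfying Assumption 1, of the following kinds.

(a) The triple $(\alpha_E,\alpha_Q,\alpha)$ is any prescribed triple with $0\le\alpha_E,\alpha_Q\le\alpha\le1$.

(b) Given $0=a_0<a_1<\dots<a_m\le1$, the network has $4m+2$ buffers, including $m$ designated batteries. We have $\alpha_I=a_k$ whenever the set $I$ of buffers contains exactly $k$ designated batteries. ◇

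*Proof.* See Appendix D. ∎

For the triple $(0,0,2/3)$, logarithmic delay is possible with batteries of order $\epsilon^{-2/3}$, and not with smaller ones. These are the exponents of $\mathtt{LEM}$. Reducing the battery exponent by any amount raises the delay exponent all the way to $2/3$, and at that delay logarithmic batteries suffice.

In part (b), the sizes $\epsilon^{-a_1},\dots,\epsilon^{-a_m}$ may be assigned to the designated batteries in any order, and no exponent can be lowered. So Theorem 3 needs at least $m!$ vectors for this network.

## VI. Conclusion

For a tame network with finitely many i.i.d. states and slackness, three exponents describe the battery–delay tradeoff up to constants and an additive logarithm. Every admissible triple occurs. Online learning attains the same orders as knowledge of the future. We have not addressed efficient computation of plans, lower bounds on convergence time, or when the additive logarithm is needed.

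## References

[1] L. Huang, "Fast-convergent learning-aided control in energy harvesting networks," arXiv:1503.05665, 2015.

[2] L. Huang and M. J. Neely, "Utility optimal scheduling in energy harvesting networks," *IEEE/ACM Trans. Netw.*, 2013.

[3] L. Huang, X. Liu and X. Hao, "The power of online learning in stochastic network optimization," *ACM SIGMETRICS*, 2014.

[4] H. Yu and M. J. Neely, "Learning aided optimization for energy harvesting devices with outdated state information," arXiv:1801.03572.

[5] S. Supittayapornpong and M. J. Neely, "Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers," arXiv:1501.03457.

[6] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569.

[7] P. Castiglione and G. Matz, "Energy-neutral source-channel coding with battery and memory size constraints," arXiv:1309.0239.

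[8] R. Berry and R. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[9] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[10] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Sel. Areas Commun.*, 2006.

[11] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351.

[12] J. Anunrojwong, A. Kumar and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285.

[13] Y. Kanoria, A. Montanari, D. Tse and B. Zhang, "Distributed storage for intermittent energy sources: Control design and performance limits," arXiv:1110.4441.

[14] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, 2011.

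[15] L. Georgiadis, M. J. Neely and L. Tassiulas, *Resource Allocation and Cross-Layer Control in Wireless Networks*, Found. Trends Netw., 2006.

[16] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, 1994.

[17] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

## Appendix A – Proof of Theorem 1

We first show that near-optimal actions must move $v\cdot X$ almost as the optimal rule does.

**Lemma 2.** Let $(z,u,x)$ be random, with $z\sim\pi$ and $(u,x)\in\operatorname{conv}\mathcal A_z$. Suppose $\mathbb E[u+\gamma\cdot x]\ge U^*-2s$ for all $\gamma\in S_s$. Then, for all $v\in\mathbb R^d$,
$$\mathbb E|v\cdot(x-x_z^*)|\le8N_s(v).\quad◇ \tag{8}$$

*Proof.* For $v\ne0$, choose $\gamma^\pm\in S_s$ with $\gamma^+-\gamma^-=sv/N_s(v)$. Put
$$\ell^\pm=g_z(\gamma^\pm)-u-\gamma^\pm\cdot x,\qquad \ell_*^\pm=g_z(\gamma^\pm)-u_z^*-\gamma^\pm\cdot x_z^*.$$
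All four are nonnegative, with $\mathbb E\ell^\pm\le3s$ and $\mathbb E\ell_*^\pm\le s$. Moreover,
$$(\gamma^+-\gamma^-)\cdot(x-x_z^*)=\ell^--\ell^+-\ell_*^-+\ell_*^+.$$
The right side has mean absolute value at most $8s$. ∎

Apply this lemma to the mean actions of a second optimal rule, and let $s\to0$. If $a(v)>0$, the two rules have the same values $v\cdot x_z^*$. So Definition 2 does not depend on the rule.

*Proof of Theorem 1.* We compare random fluctuations over a window with the available storage. Arguments of this type appear in [8], [13].

Fix $v\in\mathbb R^n$ with $\sigma=\sigma(v)>0$, and put $N=N_\epsilon(v)$. For a horizon $T$, set $\tilde r(t)=\bar r(T)$ and pick a slot uniformly from $\{0,\dots,T-1\}$. The resulting triple has $z\sim\pi$, $u=U(\bar r(T))$ and $\mathbb Ex=\mathbb EX(T)/T$.

Each sequence $\mathbb EX_i(t)$ is nonnegative, with bounded increments and bounded time averages. Hence $\mathbb EX(T)/T\to0$. For large $T$, Lemma 2 therefore applies with $s=\epsilon$:
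$$\frac1T\sum_{t<T}\mathbb E\big|v\cdot(x(t)-x^*_{z(t)})\big|\le8N. \tag{9}$$

For an integer $k\ge1$, let $W_t=\sum_{j<k}v\cdot x^*_{z(t+j)}$. Its terms are i.i.d. with mean zero and variance $\sigma^2$, and are bounded by $\sigma/\sqrt{\pi_{\min}}$. So $\mathbb EW_t^4\le4k^2\sigma^4/\pi_{\min}$. Hölder's inequality gives
$$\mathbb E|W_t|\ge\frac{(\mathbb EW_t^2)^{3/2}}{(\mathbb EW_t^4)^{1/2}}\ge c_0\sigma\sqrt k,\qquad c_0=\tfrac12\sqrt{\pi_{\min}}.$$
On the other hand, (1) gives
$$|W_t|\le|v\cdot X(t)|+|v\cdot X(t+k)|+\sum_{j<k}\big|v\cdot(x(t+j)-x^*_{z(t+j)})\big|.$$
Taking expectations, averaging over $t$ and using (9), we get
$$c_0\sigma\sqrt k\le2\sum_i|v_i|\bar X_i+8kN.$$

Let $\rho=c_0\sigma/(16N)$. If $\rho\ge1$, take $k=\lfloor\rho^2\rfloor$. Then $8kN\le c_0\sigma\sqrt k/2$ and $\sqrt k\ge\rho/2$, so $\sigma^2\le128c_0^{-2}N\sum_i|v_i|\bar X_i$. If $\rho<1$, then $\sigma^2\le16N\sigma/c_0\le CN|v|$. Both cases give (7). ∎

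## Appendix B – Proof of Theorem 2

We use three lemmas. The first turns the norm $N_s$ into rules with a prescribed drift.

**Lemma 3.** Let $0<s\le1$, and suppose $|v\cdot\delta|\le N_s(v)$ for all $v\in\mathbb R^d$. Then some rule has $\mathbb Ex=\delta$ and satisfies (8). For every $1$-close $p$, it also satisfies
$$\mathbb E_p[u+\gamma^*\cdot x]\ge U^*(p)-2s.\quad◇ \tag{10}$$

*Proof.* Given $\gamma$, put $s'=\max\{s,g(\gamma)-U^*\}$. By convexity, $\gamma^*+(s/s')(\gamma-\gamma^*)\in S_s$. Hence
$$(\gamma-\gamma^*)\cdot\delta\le N_s(\gamma-\gamma^*)\le s'\le s+g(\gamma)-U^*.$$
By (3), there is a rule with $\mathbb Ex=\delta$ and $\mathbb E[u+\gamma^*\cdot x]\ge U^*-s$. For $\gamma\in S_s$ we have $|(\gamma-\gamma^*)\cdot\delta|\le s$, so Lemma 2 gives (8).

The variable $g_z(\gamma^*)-u-\gamma^*\cdot x$ is nonnegative and has mean at most $s$ under $\pi$. Its mean under $p$ is thus at most $2s$. Weak duality gives $\sum_zp_zg_z(\gamma^*)\ge U^*(p)$, and (10) follows. ∎

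The second lemma is the reason that no tradeoff curve arises. For any order of the buffers, one fixed triangular basis describes $N_s$ at all scales. The choice of basis is the classical one for two flags of subspaces. The point is that the bound is uniform in $s$ and in the coefficients.

**Lemma 4.** In a tame network, fix any order of the $d$ coordinates. Let $v_j$ maximize $a(v)$ among the vectors whose $j$th coordinate is $1$ and whose later coordinates vanish. Put $a_j=a(v_j)$. There is $c_1>0$ such that
$$N_s\Big(\sum_j\xi_jv_j\Big)\ge c_1\sum_j|\xi_j|s^{a_j}\qquad\text{for all }\xi\in\mathbb R^d,\ 0<s\le1.\quad◇ \tag{11}$$

*Proof.* Define norms $R_s(\xi)=N_s(\sum_j\xi_js^{-a_j}v_j)$. They satisfy $R_s(\xi)\le C|\xi|$. By (T1) and (T2), they converge pointwise as $s\to0$ to a seminorm $R_0$. They have a common Lipschitz constant, so the convergence is uniform on the unit sphere.

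Let $Z$ be the kernel of $R_0$, and let $\Delta=\operatorname{diag}(2^{a_j})$. By (6), $R_s(\Delta\xi)\le2R_{s/2}(\xi)$. Hence $\Delta Z\subseteq Z$.

Suppose $Z\ne\{0\}$. Since $\Delta$ is diagonal, $Z$ contains an eigenvector $\xi$ of $\Delta$. All indices in the support of $\xi$ have the same exponent $a_j=t$. The nonzero vector $v=\sum_j\xi_jv_j$ then has $N_s(v)=o(s^t)$, so $a(v)>t$. If $j$ is the last index in that support, $v/\xi_j$ contradicts the choice of $v_j$.

Thus $R_0$ is a norm, which proves (11) for small $s$. The remaining values of $s$ follow from (6). ∎

The third lemma builds a potential. Its exponential terms follow the buffer steering of [9], [10]. Its barrier terms use a drift inversely proportional to the distance from the boundary, as [11] does for one queue.

**Lemma 5.** Fix $\kappa\in(0,1]$, $G\ge1$, a set $J\subseteq\{1,\dots,d\}$, and $a_j\in(0,1]$ for $j\in J$. The following holds for small $\epsilon$, with constants depending only on these data and the network.

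Let $v_1,\dots,v_d$ be a basis with $|v_j\cdot x|\le G$ for all actions, and let $Y^0\in\mathbb R^d$. Write $y_j=v_j\cdot(Y-Y^0)$. There are a compact set $\Omega\ni Y^0$ and a continuous $\Phi$ such that, on $\Omega$,
$$|y_j|\le C\epsilon^{-a_j}\ \ (j\in J),\qquad|y_j|\le C\log(1/\epsilon)\ \ (j\notin J). \tag{12}$$
Moreover, $\Gamma_p\ge U^*(p)-C\epsilon$ for every $p$ with this property: for all $s\in[\epsilon,1]$ and $\theta\in\{\pm1\}^d$, some rule satisfies (10) and
$$\theta_j\,\mathbb E_p[v_j\cdot x]\ \ge\ \begin{cases}\kappa s^{a_j},&j\in J,\\ \kappa\max\{\epsilon^2,\ \mathbb E_p(v_j\cdot x)^2\},&j\notin J.\end{cases}\quad◇ \tag{13}$$

*Proof.* **Construction.** Choose an integer $k\ge1$ with $k\ge5/a_j$ for all $j\in J$. Put $C_1=2^{k+1}k(k+1)G^2$, and choose $K\ge2G$ with $\kappa kK\ge2(C_1+3)$. For $j\in J$, set
$$L_j=K\epsilon^{-a_j},\qquad q_j=\frac{1}{1-|y_j|/L_j},\qquad\phi_j=\epsilon L_j^2\Big(q_j^k-\frac{k|y_j|}{L_j}\Big),$$
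with $\phi_j=\infty$ when $|y_j|\ge L_j$. On $(-L_j,L_j)$, this is an even $C^2$ function of $y_j$, and
$$|\phi_j'|=k\epsilon L_j(q_j^{k+1}-1),\qquad\phi_j''=k(k+1)\epsilon q_j^{k+2},\qquad\frac{q_j^k}{k+1}\le\frac{\phi_j}{\epsilon L_j^2}\le q_j^k. \tag{14}$$
For $j\notin J$, set $\phi_j=\epsilon\cosh(\eta y_j)$ with $\eta=\kappa/(eG)$. Define
$$\Psi=\sum_j\phi_j,\qquad\Omega=\{\Psi\le\epsilon^{-3}\},\qquad\Phi(Y)=\gamma^*\cdot Y-\Psi(Y).$$
The set $\Omega$ is compact and satisfies (12). It contains $Y^0$, since $\Psi(Y^0)=O(1/\epsilon)$.

On $\Omega$, (14) gives $q_j^k\le(k+1)\epsilon^{-4}\le\epsilon^{-5}$, so $q_j\le\epsilon^{-a_j}$. Thus $L_j-|y_j|=L_j/q_j\ge2G$, and one step at most doubles $q_j$. It follows that one step from $\Omega$ multiplies $\Psi$ by at most a constant.

**Drift.** Fix $Y\in\Omega$. For $j\in J$, put $s_j=\epsilon q_j^{1/a_j}\in[\epsilon,1]$. Use the rule with $s=\max\{\epsilon,\max_{j\in J}s_j\}$ and with each $\theta_j$ opposite in sign to $y_j$. Let $\Delta\phi_j$ be the one-step change of $\phi_j$.

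For $j\in J$, we have $s^{a_j}\ge Kq_j/L_j$. Taylor's theorem with (13) and (14) gives
$$\mathbb E_p\Delta\phi_j\le-\kappa kK\epsilon(q_j^{k+2}-q_j)+C_1\epsilon q_j^{k+2}\le C\epsilon-3\epsilon q_j^{k+2}.$$
For the last step, use the choice of $K$ if $q_j\ge2$, and absorb all terms into $C\epsilon$ otherwise. Now $\epsilon q_j^{k+2}\ge s_j$, and also $\epsilon q_j^{k+2}\ge\phi_j/L_j^2\ge\epsilon^2\phi_j/K^2$. Therefore
$$\mathbb E_p\Delta\phi_j\le C\epsilon-2s_j-c\epsilon^2\phi_j.$$

For $j\notin J$, let $\rho=\theta_j\mathbb E_p[v_j\cdot x]\in[\kappa\epsilon^2,G]$. Taylor's theorem and $|\sinh|\ge\cosh-1$ give
$$\begin{aligned}\mathbb E_p\Delta\phi_j&\le\epsilon\Big[-\eta\rho|\sinh\eta y_j|+\frac{e\eta^2\rho}{2\kappa}\cosh\eta y_j\Big]\\&\le\epsilon\eta\rho\Big(1-\frac12\cosh\eta y_j\Big)\le\epsilon-c\epsilon^2\phi_j.\end{aligned}$$
Sum these bounds, and use (10) and $s\le\epsilon+\sum_{j\in J}s_j$:
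$$\mathbb E_p[u+\Phi(Y+x)-\Phi(Y)]\ge U^*(p)-C\epsilon+c\epsilon^2\Psi(Y). \tag{15}$$

**Staying in $\Omega$.** Replace each action that leaves $\Omega$ by the idle action. Such an action increases $\Psi$, so the replacement lowers the left side of (15) by at most $\max_zg_z(\gamma^*)$. It is needed only when $\Psi(Y)\ge c\epsilon^{-3}$. In that case the last term of (15) is at least $c/\epsilon$, which covers the loss for small $\epsilon$. Hence $\Gamma_p\ge U^*(p)-C\epsilon$. ∎

*Proof of Theorem 2.* **Part (a).** The case $\alpha_I=0$ is trivial. Otherwise, apply Theorem 1 to a fixed vector that attains $\alpha_I$.

**Part (b).** Order the buffers so that $b_1\le\dots\le b_n$, and put the virtual coordinates last. Take the basis of Lemma 4. There are finitely many orders, so our constants will not depend on $b$. Let
$$J=\{j:\ a_j>0,\ \sigma(v_j)>0\}.$$

Given $s\in[\epsilon,1]$ and $\theta$, define $\delta$ by $v_j\cdot\delta=c_1\theta_js^{a_j}$. By (11), Lemma 3 supplies a rule with this drift. For $j\notin J$, it satisfies
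$$\mathbb E|v_j\cdot x|\le Cs^{a_j}. \tag{16}$$
This is trivial if $a_j=0$, and follows from (8) if $\sigma(v_j)=0$.

Let $p$ be $\zeta$-close, with $\zeta=c\epsilon^{\bar\alpha}$. Passing from $\pi$ to $p$ changes the $j$th drift by at most $\zeta\,\mathbb E|v_j\cdot x|$. For small $c$, this is at most $c_1s^{a_j}/2$. Here we use $a_j\le\bar\alpha$ for $j\in J$, and (16) for $j\notin J$. Also, (16) gives $\mathbb E_p(v_j\cdot x)^2\le Cs^{a_j}$ for $j\notin J$. Since $s^{a_j}\ge\epsilon$, (13) holds with a constant $\kappa$, and Lemma 5 applies.

If $j\in J$ and $j\le n$, then $v_j$ is supported in $\{1,\dots,j\}$. Hence $\epsilon^{-a_j}\le\epsilon^{-\alpha_{\{1,\dots,j\}}}\le b_j$. The basis is fixed and triangular, so (12) gives
$$|Y_i-Y_i^0|\le C\max_{j\le i}|y_j|\le C(b_i+\log(1/\epsilon))\qquad(i\le n).$$
Choose $Y^0_i$ to be this bound plus $x_{\max}$. We obtain a plan within the stated capacities, with $\Gamma_p\ge U^*(p)-C\epsilon$ for all $\zeta$-close $p$.

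Run the construction with $\epsilon/(2C)$ in place of $\epsilon$. This changes the capacities and $\zeta$ only by constant factors. Lemma 1 completes the proof. ∎

## Appendix C – Proof of Theorem 3

Lemmas 3 and 5 do not use tameness. Let $\epsilon'=\epsilon/C_0$, where $C_0\ge1$ is a constant chosen below, and let $\mathcal K=S_{\epsilon'}-S_{\epsilon'}$.

**The corners.** Fix an order $\omega$, with the virtual coordinates last. Let $\mathcal K_j$ be the set of vectors in $\mathcal K$ supported in $\{1,\dots,j\}$. Choose $v_j\in\mathcal K_j$ with the largest $j$th coordinate $v_{jj}>0$. Set
$$\beta_j=\frac{\sigma(v_j)^2}{\epsilon'}+|v_j|,\qquad b_i^\omega=1+\max\{|y_i|:\ y\in\mathbb R^n,\ |v_j\cdot y|\le\beta_j\ \text{for all }j\le n\}.$$
We have $N_{\epsilon'}(v_j)\le\epsilon'$, $|v_j|\le C$ and $\beta_j\le C/\epsilon'$.

**Part (b).** If $v=\sum_{i\le j}\xi_iv_i$ lies in $t\mathcal K_j$, then $|\xi_j|\le t$ and $v-\xi_jv_j\in2t\mathcal K_{j-1}$. By induction, $|\xi|\le2^d$ whenever $\sum_j\xi_jv_j\in\mathcal K$. Equivalently,
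$$N_{\epsilon'}\Big(\sum_j\xi_jv_j\Big)\ge2^{-d}\epsilon'|\xi|.$$
For each $\theta$, Lemma 3 at level $\epsilon'$ therefore gives a rule with $\mathbb E[v_j\cdot x]=2^{-d}\epsilon'\theta_j$. By (8),
$$\mathbb E(v_j\cdot x)^2\le2\sigma(v_j)^2+C|v_j|\,\mathbb E|v_j\cdot(x-x_z^*)|\le C\epsilon'\beta_j.$$
Under any $c\epsilon'$-close $p$, with $c$ small, the drifts lose at most half their size and the second moments at most double.

So the basis $v_j/\beta_j$ satisfies Lemma 5 at accuracy $\epsilon'$, with $J=\emptyset$ and with constants $\kappa,G$ independent of $\epsilon'$. The same rules serve for every $s\ge\epsilon'$. By (12),
$$|Y_i-Y_i^0|\le Cb_i^\omega\log(1/\epsilon')\qquad(i\le n),$$
and $\Gamma_p\ge U^*(p)-C\epsilon'$. Take $C_0$ so large that $C\epsilon'\le\epsilon/2$. Choose $Y^0$ as in Appendix B and apply Lemma 1.

**Part (a).** Put $b_i=1+\bar X_i$. We build an order by filling positions $n,n-1,\dots,1$. At each step, maximize $b_i|v_i|$ over the unplaced buffers $i$ and the vectors $v\in\mathcal K$ supported on unplaced buffers. Place a maximizing buffer in the current position. For the resulting order,
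$$b_i|v_{ji}|\le b_jv_{jj}\qquad(i\le j\le n).$$
By (6), $N_\epsilon(v_j)\le C_0\epsilon'$. Theorem 1 then gives $\beta_j\le C\sum_i|v_{ji}|b_i\le Cb_jv_{jj}$. If $|v_j\cdot y|\le\beta_j$ for all $j\le n$, it follows that
$$\frac{|y_j|}{b_j}\le C+\sum_{i<j}\frac{|y_i|}{b_i}.$$
By induction, $|y_j|\le2^{j}Cb_j$. Hence $b_j^\omega\le Cb_j$ for all $j$. ∎

## Appendix D – Proof of Theorem 4

**The network.** Fix a basis $w_1,\dots,w_m$ of $\mathbb R^m$ and numbers $a_1,\dots,a_m\in[0,1]$. Let
$$\ell(\delta)=\kappa\sum_{j:\,a_j>0}|w_j\cdot\delta|^{1/a_j},$$
with $\kappa>0$ so small that $\ell$ is $1$-Lipschitz on $[-1,1]^m$.

Take $m$ disjoint two-hop lines, each with a source, a relay and a sink. Add one separate link, numbered $0$. Each line and link $0$ carries one flow, and the utility is $r_0+2\sum_{k=1}^mr_k$. Every link's rate equals its power.

On line $k$, the source can harvest $h_{k1}$, the first hop allows power at most $h_{k2}$, and the relay can harvest $h_{k3}$. One of these three quantities is *scarce*: it equals $0$ or $2$ with equal probability, independently across lines. The other two equal $H=5m$. The harvest for link $0$ and $R_{\max}$ also equal $H$.

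The second-hop powers $P=(P_1,\dots,P_m)$ lie in $[0,2]^m$. They restrict link $0$ through
$$0\le P_0\le\psi(P):=4m-\sum_kP_k-\ell(P-\mathbf 1).$$
The function $\psi$ is nonincreasing, with values in $[m,4m]$. So the power sets are closed under setting a coordinate to zero, as [1] requires. The network is tame and has $4m+2$ buffers. Each buffer can be filled or drained at a small rate while the others stay balanced, so Assumption 1 holds.

**The dual function.** Let $\hat g$ be the dual function on $\mathbb R^n$ obtained by imposing $\tilde r=r$. We have $g\ge\hat g$, with equality when the virtual prices equal the utility slopes. Hence, for $v\in\mathbb R^n$, we may compute $N_s(v)$ from $\hat g$.

On line $k$, let $-\upsilon,-\upsilon'$ be the prices of the source and relay queues, and $\nu,\nu'$ those of their batteries. Use the affine coordinates
$$\lambda_{k0}=2-\upsilon,\qquad\lambda_{k1}=\nu,\qquad\lambda_{k2}=\upsilon-\upsilon'-\nu,\qquad\lambda_{k3}=\nu'. \tag{17}$$
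Let $q_{k0},\dots,q_{k3}$ be the admission, source harvest, first-hop power and relay harvest. When the links carry their full rates, line $k$ contributes
$$2P_k+\sum_{i=0}^3\lambda_{ki}(q_{ki}-P_k) \tag{18}$$
to $u+\gamma\cdot x$. Link $0$, with queue price $-\upsilon_0$, battery price $\nu_0$ and harvest $e_0$, contributes
$$P_0+\lambda_{00}(r_0-P_0)+\lambda_{01}(e_0-P_0),\qquad\lambda_{00}=1-\upsilon_0,\quad\lambda_{01}=\nu_0.$$

Write the coordinate of the scarce quantity on line $k$ as $1-\tau_k$. Collect all the other coordinates in $\lambda'$. Take $P=\mathbf 1+\delta$ and $P_0=\psi(P)$, and maximize over the remaining decisions. This gives
$$\hat g\ge5m+\tau\cdot\delta-\ell(\delta)+\tfrac12|\lambda'|\qquad\text{for all }\delta\in[-\tfrac12,\tfrac12]^m. \tag{19}$$
If $\lambda'=0$ and $\tau\in[-1,1]^m$, carried data has nonnegative weight on every link. Full rates are then optimal, and
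$$\hat g=5m+\max_{\delta\in[-1,1]^m}[\tau\cdot\delta-\ell(\delta)]. \tag{20}$$
In particular, $U^*=5m$.

**The exponents.** Write $\tau=\sum_j\xi_jw_j$, and let $w_j^*$ be the dual basis. Suppose $\hat g\le U^*+s$. Taking $\delta=0$ in (19) gives $|\lambda'|\le2s$. Taking $\delta=\pm cs^{a_j}w_j^*$ gives $|\xi_j|\le Cs^{1-a_j}$.

Conversely, for small $c$, (20) shows that this sublevel set contains the points with $\lambda'=0$ and $\tau\in\{0,\ cs^{1-a_j}w_j\}$. For $a_j>0$, use $s^{1-a_j}t\le s+t^{1/a_j}$ with $t=|w_j\cdot\delta|$. For $a_j=0$, use that $\delta$ is bounded.

Therefore a direction that changes $\lambda'$ has exponent $0$. A direction $v$ that changes only $\tau$, by $\sum_j\xi_jw_j\ne0$, has
$$a(v)=\min\{a_j:\ \xi_j\ne0\}. \tag{21}$$

Every direction of the second kind has $\sigma(v)>0$. Indeed, one optimal rule takes $P=\mathbf 1$, uses each scarce quantity in full, and keeps the other decisions constant. By (18), $v\cdot x_z^*$ is then a nonzero linear combination of independent signs.

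Finally, (17) identifies the supports. Changing only $\lambda_{k1}$ involves the source battery and the relay queue. Changing only $\lambda_{k2}$ involves the relay queue. Changing only $\lambda_{k3}$ involves the relay battery.

**Part (a).** Take $m=3$ and the standard basis. Make $h_{kk}$ scarce on line $k$, and set $(a_1,a_2,a_3)=(\alpha,\alpha_Q,\alpha_E)$. A direction of positive exponent supported on batteries can change only $\tau_3$. One supported on queues can change only $\tau_2$. By (21), the network has the prescribed triple.

**Part (b).** Make every relay harvest scarce, and designate the relay batteries. Let the $w_j$ be the rows of a matrix all of whose minors are nonzero, such as the Hilbert matrix. By (21), the directions with exponent at least $a_k$ are the nonzero vectors in the span of $w_k,\dots,w_m$. This span has dimension $m-k+1$. By the condition on minors, it contains a nonzero vector supported on a given set of designated batteries exactly when that set has at least $k$ elements. This proves the formula for $\alpha_I$. ∎
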